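# Oversampling and Reordering of Cluster Eigenvectors: Tight Bounds in the Rank of the Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigensolver MSEIGS of Si, Shin, Dhillon and Parlett cuts a graph into clusters, sorts the cluster eigenvectors by eigenvalue magnitude, and starts block Lanczos from the top $k$ of them plus a few more. In this paper, we determine what the extra vectors can achieve and how wrong the sorting can be, in terms of the rank $r$ of the matrix of cut edges. No eigenvalue gap or norm enters the bounds. We show that the squared error with which $k+p$ cluster eigenvectors capture the top-$k$ eigenspace equals the smallest squared Frobenius $\sin\Theta$ error at the ranks $k,\dots,k+p$, up to an additive $6r\log_2(1+p/r)$. This holds whenever no cluster eigenvalue magnitude in that range is repeated more than $12r$ times, and the order of the additive term is optimal for $p\ge 6r$. Conversely, every integer error profile allowed by the trivial constraints is approached by unweighted graphs of maximum degree 6 whose minimum bisection cuts one edge. In particular, one edge can reverse the order of arbitrarily many leading eigenvectors. Finally, for general symmetric matrices with distinct eigenvalue magnitudes, we find the rank needed to approximate any given reordering of the eigenvectors, up to an absolute constant factor.

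## 1 Introduction

The dominant eigenvectors of a large graph are expensive to compute, and it is natural to begin with those of its clusters. MSEIGS [14] writes the adjacency matrix as $A=D+\Delta$, where $D$ holds the edges inside clusters and $\Delta$ holds the cut edges. It initializes block Lanczos with the leading eigenvectors of $D$ and *oversamples*, that is, it takes somewhat more than the $k$ that are wanted. Its analysis bounds the initial principal angles by a norm of $\Delta$ divided by an eigenvalue gap $\eta$.

However, an unweighted cut has $\|\Delta\|_2\ge1$. The bound is therefore vacuous when $\eta\le1$, even if only one edge is cut, and it does not account for oversampling. One may hope that a very small cut, together with enough oversampling, guarantees a good initialization regardless of the gap.

We show that there is no such guarantee, and we describe what holds in its place. The key observation is that of two adjacent groups of eigenvalues, the narrower one is always well separated, relative to its own width, from everything beyond the wider one. No assumption on gaps is needed for this. It leads to three results, in which $r=\operatorname{rank}\Delta$.

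1. **A lower bound for every instance.** Under a mild condition on multiplicities, oversampling from $k$ to $k+p$ vectors is no better than the best rank in between without oversampling, up to $O(r\log(1+p/r))$ in squared error (Theorem 3.1). A nearly best rank can be read off the cluster eigenvalues alone. The logarithm is necessary (Theorem 4.2).
2. **A matching construction.** Up to rounding, the errors without oversampling obey only the trivial constraints, even for unweighted bounded-degree graphs with one cut edge (Theorem 4.1).
3. **The cost of a reordering.** For symmetric matrices with distinct eigenvalue magnitudes, the rank needed to approximately permute the eigenvectors by $\pi$ is, within constant factors, a combinatorial width of $\pi$ (Theorem 3.3).

For example, there is a graph with two equal clusters joined by one edge whose top 100 eigenvectors are almost orthogonal to its top $10^6$ cluster eigenvectors. In that graph the edge reverses the order of the leading eigenvectors. In contrast, exchanging the first $m$ eigenvectors with the next $m$, keeping the order in each group, needs rank proportional to $m$.

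The paper proceeds as follows. Section 2 discusses earlier work. We state the general bounds in Section 3 and the extremal graphs in Section 4, and conclude in Section 5. The longer proofs are in the Appendix.

## 2 Related Work

The analysis in [14] rests on the Davis–Kahan theorem [6]. Recent bounds for clustered eigenvalues [4] replace the gap at the target rank by gaps at two enveloping ranks. For a Gaussian starting block, oversampling gives gap-free guarantees on low-rank approximation error [12], but these rely on the randomness of the block.

For perturbations of small rank, the strongest general tool we know is the singular value bound of Beckermann and Townsend [5] for solutions of Sylvester equations. Under the gap hypothesis of [14], it bounds the squared Frobenius $\sin\Theta$ error by $O(r\log(2+\|D\|_2/\eta))$. The same error is known in physics as the Anderson integral [3]. Its logarithmic growth has been established for Schrödinger operators [13], and related asymptotics are known for products of spectral projections [7]. For rank-one perturbations, Gebert [9] gives an exact formula for the product of the squared cosines. These results depend on gaps, on the positions of the eigenvalues, or on a specific model. We are not aware of an earlier gap-free lower bound relating the errors at different ranks, or of a characterization of the possible reorderings.

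Several of our tools are borrowed. Lemma 6.1 uses the degree-one case of the idea, central to [5], that rational functions preserve low rank. The halving argument for Theorem 3.1 parallels Gromov's approximation of hyperbolic spaces by trees [10], and the resulting minimum formula is the one that codes a tree by an excursion [1]. We tune eigenvalues by deleting vertices from an expander, as Alon and Wei do [2]. The sensitivity of nearly degenerate wells to a remote perturbation is Simon's "flea on the elephant" [15]. Lemma 6.2 is Löwner's classical construction, as used in [11], and Theorem 4.2 adapts Anderson's computation to a path.

## 3 Gap-Free Bounds for Cluster Eigenvectors

Suppose $A$ and $D$ are real symmetric $n\times n$ matrices and $\Delta=A-D$ has rank $r\ge1$. A partition that cuts $s$ edges, of any weights, has $r\le2s$. Let $(\lambda_i,\mathbf u_i)$ and $(\mu_j,\mathbf w_j)$ be orthonormal eigenpairs of $A$ and $D$. As in [14], they are sorted by decreasing magnitude. Ties are broken arbitrarily.

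Write $U_k=[\mathbf u_1,\dots,\mathbf u_k]$ and $\Omega_\ell=[\mathbf w_1,\dots,\mathbf w_\ell]$. The matrix $M_{ij}=(\mathbf u_i^T\mathbf w_j)^2$ is doubly stochastic. For $k\le\ell$, define
$$
L(k,\ell)=\|(I-\Omega_\ell\Omega_\ell^T)U_k\|_F^2=\sum_{i\le k,\ j>\ell}M_{ij},
\qquad
h(t)=L(t,t)=\|\sin\Theta(\Omega_t,U_t)\|_F^2 .
$$
Thus $L(k,\ell)\in[0,k]$ is the part of the top-$k$ eigenspace that $\ell$ cluster eigenvectors miss. The *profile* $h$ is the error without oversampling. Since the rows and columns of $M$ sum to one,
$$
h(0)=h(n)=0,\qquad h\ge0,\qquad |h(t+1)-h(t)|\le1, \tag{1}
$$
$$
L(k,\ell)\le h(t)\le L(k,\ell)+(\ell-k)\qquad\text{for }k\le t\le\ell. \tag{2}
$$
We first treat oversampling and then turn to the sorting step.

### 3.1 Oversampling

By (2), each extra vector could in principle remove one unit of error. We show that, relative to the rank chosen by Algorithm 1, the total gain is only logarithmic in the number of extra vectors.

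**Algorithm 1: Choosing a rank from the cluster eigenvalues**

```
Input : ranks k ≤ l and the numbers d_j = μ_j² for k ≤ j ≤ l.
Output: a rank t* between k and l.
while l − k ≥ 2 do
    t = floor((k + l)/2)
    if d_k − d_t ≥ d_t − d_l then l = t else k = t
end
return t* = k
```

**Theorem 3.1.** *Let $1\le k\le\ell\le n$, and assume that no value occurs more than $12r$ times among $|\mu_k|,\dots,|\mu_\ell|$. Let $t^*$ be the output of Algorithm 1. Then*
$$
h(t^*)-6r\log_2\Big(1+\frac{\ell-k}{r}\Big)\ \le\ L(k,\ell)\ \le\ \min_{k\le t\le\ell}h(t).
$$

The proof is given in Appendix 6.2. We make three remarks.

1. The hypothesis concerns exact repetitions only, so the eigenvalues may be arbitrarily close.
2. Algorithm 1 never looks at $\Delta$. A single rank $t^*$ nearly minimizes $h$ on $[k,\ell]$ for all perturbations of rank $r$ at once.
3. The roles of $A$ and $D$ can be exchanged. If neither matrix repeats a magnitude more than $12r$ times, then for all $k$ and $\ell$,
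$$
\|\Omega_\ell^TU_k\|_F^2=\min(k,\ell)-\min_{t\text{ between }k\text{ and }\ell}h(t)+O\Big(r\log\Big(1+\frac{|k-\ell|}{r}\Big)\Big).
$$
The whole $n\times n$ table of subspace overlaps is thus determined, to this accuracy, by its diagonal.

The lower bound carries over to the conquer step of MSEIGS, in exact arithmetic.

**Corollary 3.2.** *Under the hypothesis of Theorem 3.1, let $\bar U_k$ have $k$ orthonormal columns in the Krylov subspace $\operatorname{span}\{\Omega_\ell,A\Omega_\ell,\dots,A^{q-1}\Omega_\ell\}$. Then*
$$
\|\sin\Theta(\bar U_k,U_k)\|_F^2\ \ge\ L(k,\ell)-r(q-1)\ \ge\ \min_{k\le t\le\ell}h(t)-6r\log_2\Big(1+\frac{\ell-k}{r}\Big)-r(q-1).
$$

*Proof.* The range of $\Omega_\ell$ is invariant under $D$. By induction, the Krylov subspace lies in $\operatorname{range}(\Omega_\ell)+\sum_{j=0}^{q-2}A^j\operatorname{range}(\Delta)$. This adds at most $r(q-1)$ dimensions to $\operatorname{range}(\Omega_\ell)$. Each added dimension raises the squared Frobenius norm of the projection of $U_k$ by at most one. □

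### 3.2 Reordering

Even when every leading cluster eigenvector is close to an eigenvector of $A$, the two matrices may rank them differently. We now determine which permutations can arise.

A *splitting tree* on $\{1,\dots,N\}$ has this set as its root. Each node with more than one element is split into two nonempty intervals, which are its children. The *width* of a permutation $\pi$ is
$$
\operatorname{wd}(\pi)=\min_{\text{splitting trees}}\ \max_{\text{nodes }I}\ |\pi(I)\setminus I| .
$$

**Theorem 3.3.** *Let $\pi$ be a permutation of $\{1,\dots,N\}$.*

*(a) Suppose $N\le n$, the magnitudes $|\mu_1|,\dots,|\mu_N|$ are distinct, and $|\mathbf u_{\pi(j)}^T\mathbf w_j|\ge\gamma>0$ for all $j\le N$. Then $r\ge\gamma\operatorname{wd}(\pi)/48$.*

*(b) For every $\varepsilon>0$, there are positive definite $N\times N$ matrices $A$ and $D$ with simple eigenvalues such that $\operatorname{rank}(A-D)\le6\operatorname{wd}(\pi)$ and $|\mathbf u_{\pi(j)}^T\mathbf w_j|\ge1-\varepsilon$ for all $j$.*

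The proof is given in Appendix 6.3. Part (a) applies in particular to graphs. Part (b) uses general symmetric matrices and shows that, for fixed $\gamma<1$, the bound in (a) has the right order for every $\pi$.

The reversal $j\mapsto N+1-j$ has width 1, as one sees by splitting off the two ends alternately. Now consider the permutation of $\{1,\dots,2m\}$ that exchanges $j$ and $j+m$ for each $j\le m$. Every splitting tree has a node of size in $(m/2,m]$, and such an interval is disjoint from its image. The width therefore exceeds $m/2$. So the rank that is needed depends on how the moves cross one another, and long moves can be cheap.

## 4 Extremal Graphs

In this section, we show that the description in Section 3.1 is complete in two senses. Up to rounding, the profile obeys nothing beyond (1), and the logarithmic term cannot be reduced.

### 4.1 One cut edge realizes every profile

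**Theorem 4.1.** *Let $N\ge1$ and $\varepsilon>0$. Let $f(0),\dots,f(N)$ be nonnegative integers with $f(0)=f(N)=0$ and $|f(t+1)-f(t)|\le1$. There is a finite unweighted simple graph of maximum degree at most 6, consisting of two connected clusters of equal size joined by one edge, such that*
$$
\Big|L(k,\ell)-\min_{k\le t\le\ell}f(t)\Big|<\varepsilon\qquad\text{for all }1\le k\le\ell\le N .
$$
*If positive edge weights are allowed, $8N$ vertices and maximum degree 3 suffice.*

The proof is given in Appendix 6.4. In the unweighted graph, the partition is the unique minimum bisection, because any other bridge separates a proper subset of one cluster from the rest. A better bisection algorithm would therefore not help.

The profile of any pair $(A,D)$, rounded down, is an admissible $f$. By Theorem 3.1, if $D$ repeats no magnitude more than $12r$ times, its whole table $L$ is reproduced within $O(r\log n)$ by the leading eigenvectors of a graph with one cut edge.

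**Failure of oversampling:** Given $k\le\ell$, take $N=k+\ell$ and $f(t)=\min(t,N-t)$. Then $L(k,\ell)>k-\varepsilon$, that is,
$$
\|\Omega_\ell^TU_k\|_F^2<\varepsilon .
$$
Hence no amount of oversampling that depends only on $k$, the degree and the number of cut edges guarantees a fixed positive overlap. By Corollary 3.2, block Lanczos then needs $q-1\ge k/4-\varepsilon/2$ multiplications by $A$ just to bring the squared error down to $k/2$.

**Size of the gaps:** By the bound derived from [5] in Section 2, the gap $\eta$ in this example must be exponentially small in $k$. For general symmetric matrices, an exponentially small gap also suffices. Let $x_j=(-\delta)^j$ for $j\le N$, with $0<\delta\le1/2$. The numbers $1+x_j$ and $1-x_j$ interlace and are at least $\delta^N$ apart. Lemma 6.2 gives a rank-one perturbation of $\operatorname{diag}(1+x_j)$ whose unit eigenvector for $1-x_j$ has squared $j$-th coordinate
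$$
\prod_{i\ne j}\Big(\frac{x_i+x_j}{x_i-x_j}\Big)^2\ \ge\ \prod_{m\ge1}\Big(\frac{1-\delta^m}{1+\delta^m}\Big)^4\ \ge\ 1-\frac{8\delta}{1-\delta}.
$$
For small fixed $\delta$, this reverses the order of all $N$ eigenvectors.

### 4.2 The logarithm is necessary

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $s\ge1$ and $p\ge12s$ be integers, and let $m$ be even and sufficiently large. Take $s$ disjoint paths on $2m$ vertices and cut their middle edges, so that $r=2s$. Then the hypothesis of Theorem 3.1 holds, and for $k=sm$ and any choice of eigenbases,*
$$
L(k,k+p)\ \le\ \min_{k\le t\le k+p}h(t)-c\,r\log_2(1+p/r).
$$

The proof is given in Appendix 6.5.

## 5 Conclusions

In this paper, we described the overlap between cluster eigenspaces and dominant eigenspaces without assuming a gap. Apart from highly repeated eigenvalues, the effect of oversampling is a minimum of the profile, up to a logarithmic term of optimal order. One cut edge can produce any profile up to rounding, so a guarantee for the MSEIGS initialization must use more than the size of the cut.

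Theorem 3.1 is informative when $r$ is small compared with $k$, and it does not address cuts that remove a constant fraction of the edges of a massive graph. Our results concern principal angles, the accuracy measure in the experiments of [14], and they do not imply a large low-rank approximation error. We have not bounded the size of the unweighted graphs in Theorem 4.1. Whether size polynomial in $N$ suffices is a question for future work.

## 6 Appendix

### 6.1 A resolvent inequality

Put $a_i=\lambda_i^2$ and $d_j=\mu_j^2$. Both sequences are nonincreasing. Weyl's inequality for singular values gives, whenever the indices are in range,
$$
a_{i+r}\le d_i,\qquad d_{i+r}\le a_i. \tag{3}
$$
For $z=x+\mathrm iy$ with $y>0$ and real $a,d$, define
$$
\chi_z(a,d)=\frac{y\,|a-d|}{|a-z|\,|d-z|}=\Big|\sin\Big(\arctan\frac{a-x}{y}-\arctan\frac{d-x}{y}\Big)\Big| .
$$

**Lemma 6.1.** *For every such $z$ and every permutation $\pi$ of $\{1,\dots,N\}$ with $N\le n$,*
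$$
\sum_{i,j}M_{ij}\,\chi_z(a_i,d_j)^2\le2r,\qquad \sum_{j\le N}|\mathbf u_{\pi(j)}^T\mathbf w_j|\,\chi_z(a_{\pi(j)},d_j)\le2r .
$$

*Proof.* Let $B=y(A^2-z)^{-1}-y(D^2-z)^{-1}$. Since $A^2-D^2=A\Delta+\Delta D$, the resolvent identity gives $\operatorname{rank}B\le2r$. For real $a$, the number $y/(a-z)$ is at distance $1/2$ from $\mathrm i/2$. Both terms of $B$ are therefore within $1/2$ of $(\mathrm i/2)I$ in the spectral norm, and $\|B\|_2\le1$. Hence $\|B\|_F^2$ and the nuclear norm of $B$ are at most $2r$. Both claims now follow from $|\mathbf u_i^TB\mathbf w_j|=\chi_z(a_i,d_j)\,|\mathbf u_i^T\mathbf w_j|$. □

### 6.2 Proof of Theorem 3.1

*Proof.* We first show that one iteration of Algorithm 1, on a window $[k,\ell]$ with $d_k>d_\ell$, increases the value of $L$ on the window by at most $6r$. Let $t$ be the splitting index, $\alpha=d_k-d_t$ and $\beta=d_t-d_\ell$.

Suppose $\alpha\ge\beta$. Then $\alpha>0$, the new window is $[k,t]$, and
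$$
L(k,t)-L(k,\ell)=\sum_{i\le k,\ t<j\le\ell}M_{ij}.
$$
Take $z=d_t+\mathrm i\alpha$. For $i\le k-r$, (3) gives $a_i\ge d_t+\alpha$. For $t<j\le\ell$, we have $d_j\in[d_t-\alpha,d_t]$. The two arctangents in $\chi_z(a_i,d_j)$ then lie in $[\pi/4,\pi/2)$ and $[-\pi/4,0]$, so $\chi_z^2\ge1/2$. By Lemma 6.1, these entries sum to at most $4r$. At most $r$ rows remain, and each contributes at most one.

Suppose $\alpha<\beta$. The new window is $[t,\ell]$, and
$$
L(t,\ell)-L(k,\ell)=\sum_{k<i\le t,\ j>\ell}M_{ij}.
$$
Take $z=d_t+\mathrm i\beta$. For $k+r\le i\le t-r$, (3) gives $a_i\in[d_t,d_t+\beta]$. For $j>\ell$, we have $d_j\le d_t-\beta$. The arctangents lie in $[0,\pi/4]$ and $(-\pi/2,-\pi/4]$, so these entries again sum to at most $4r$. At most $2r$ rows remain. This proves the claim.

Now let $p=\ell-k$ be the length of the initial window. If $p\le12r$, then (2) and concavity of the logarithm give
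$$
h(t^*)-L(k,\ell)\le p\le6r\log_2(1+p/r).
$$
Suppose $p>12r$. After $T$ iterations the length is at most $\lceil p/2^T\rceil$. It therefore drops to $12r$ or less within $\lceil\log_2(p/(12r))\rceil$ iterations. Until then, the multiplicity hypothesis ensures that $d$ takes different values at the two ends of the window, so the claim applies. The first window of length at most $12r$ contains $t^*$. Applying (2) to that window,
$$
h(t^*)-L(k,\ell)\le6r\Big(\log_2\frac{p}{12r}+1\Big)+12r=6r\log_2\frac{2p}{3r}\le6r\log_2\Big(1+\frac pr\Big).
$$
The upper bound on $L(k,\ell)$ is part of (2). □

### 6.3 Proof of Theorem 3.3

*Proof of (a).* For $j\le N$, call the closed real segment with ends $d_j$ and $a_{\pi(j)}$ a *chord*. By Lemma 6.1, the values of $\chi_z$ on the chords sum to at most $R=2r/\gamma$ for every $z$.

Let $X$ be a real interval with length $y$ and midpoint $x$, and take $z=x+\mathrm iy$. We need two estimates.

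(i) A chord of length $b\le y$ that meets $X$ has both ends within $3y/2$ of $x$, so $\chi_z\ge4b/(13y)$. The total length of such chords is at most $13Ry/4$. By averaging, some point in the middle third of $X$, different from all $a_i$ and $d_j$, lies in at most $10R$ of them.

(ii) Consider a chord of length $b>y$ with an end in $X$. That end is within $1.12y$ of $z$, and the other is within $2.12b$ of $z$. So $\chi_z\ge1/3$, and there are at most $3R$ such chords.

Start from an interval that contains all $a_i$ and $d_j$ in its interior. Split it recursively at points given by (i), until each piece contains at most one of $d_1,\dots,d_N$. The process ends, because these numbers are distinct and each split multiplies the length by at most $2/3$.

Let $X$ be any interval that appears, and let $y$ be its length. Each endpoint of $X$ either lies in no chord or was chosen by (i) in a longer interval. It therefore lies in at most $10R$ chords of length at most $y$. Together with (ii), at most $23R$ chords have exactly one end in $X$.

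Put $I=\{j\le N:d_j\in X\}$ and $J=\{i\le N:a_i\in X\}$. We have shown that $|\pi(I)\setminus J|\le23R$. By (3), the numbers of $a_i$ and of $d_j$ above any threshold differ by at most $r$, so $|J\setminus I|\le2r$. Hence
$$
|\pi(I)\setminus I|\le46r/\gamma+2r\le48r/\gamma .
$$
The distinct nonempty sets $I$ form a splitting tree, which proves (a). □

*Proof of (b).* Let $W=\operatorname{wd}(\pi)$, and fix an optimal tree. If $W=0$, then $\pi$ is the identity and we take $A=D$. Otherwise, each $j$ with $\pi(j)\ne j$ defines an *arc* with ends $j$ and $\pi(j)$. The arc is *rising* if $\pi(j)<j$ and *falling* otherwise. Its *apex* is the smallest node containing both ends. It *covers* $t\in\{0,\dots,N\}$ if exactly one end is at most $t$. Since $\pi$ is a permutation, every $t$ is covered by equally many rising and falling arcs.

**Coloring the arcs:** Take $6W$ colors, half with base value 0 and half with base value 1. The *state* of a color at $t$ is its base value, plus the number of its rising arcs that cover $t$, minus the number of its falling arcs that cover $t$. We color the arcs while maintaining two properties:

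- (P1) Of any two arcs with the same color, one has no end in the apex of the other.
- (P2) Every state is 0 or 1.

Process the internal nodes in order of increasing depth, and at node $I$ color the arcs with apex $I$. An arc colored earlier has at most one end in $I$, and at most $2W$ arcs have exactly one end in $I$. So all but at most $2W$ colors are *free*, meaning that none of their arcs has an end in $I$.

Let $t_0=\min I-1$. The apex of any arc covering $t_0$ is a proper ancestor of $I$, so all such arcs are already colored. The states at $t_0$ therefore sum to $3W$. By (P2), exactly $3W$ colors have each state at $t_0$, and hence at least $W$ free colors have each state. The state of a free color is constant on $\{t_0,\dots,\max I\}$.

Each rising arc with apex $I$ leaves the right child of $I$, so there are at most $W$ of them. Likewise there are at most $W$ falling ones. Give the rising arcs distinct free colors of state 0, and the falling arcs distinct free colors of state 1. This preserves (P1) and (P2).

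**Choosing the matrices:** Let $b_1(j),b_2(j),\dots$ be the address of leaf $j$, with 0 for left and 1 for right. For small $\delta>0$, put
$$
x_j=2-\sum_mb_m(j)\,\delta^m,\qquad D=\operatorname{diag}(x_1,\dots,x_N).
$$
Then $x_1>\dots>x_N>0$. The points of a node at depth $q$ are within $O(\delta^{q+1})$ of one another, and at distance at least $\delta^q(1-O(\delta))$ from all other points.

Fix a color, and let $S$ be the set of $j$ whose arcs have this color. By (P1), the ends of these arcs are all distinct. The state at $t$ minus the base value equals
$$
\#\{j\in S:\pi(j)\le t\}-\#\{j\in S:j\le t\}.
$$
So (P2) says that the sets $\{x_j\}_{j\in S}$ and $\{x_{\pi(j)}\}_{j\in S}$ strictly interlace. Lemma 6.2 gives a rank-one perturbation of $D$ on the coordinates $S$ with eigenvalues $x_{\pi(j)}$, $j\in S$. The unit eigenvector for $x_{\pi(j)}$ has squared $j$-th coordinate
$$
\prod_{i\in S\setminus\{j\}}\frac{x_j-x_{\pi(i)}}{x_{\pi(j)}-x_{\pi(i)}}\cdot\frac{x_{\pi(j)}-x_i}{x_j-x_i}.
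$$
Each factor of this product is symmetric in $i$ and $j$. By (P1), we may thus assume that $i$ and $\pi(i)$ lie outside the apex of arc $j$. Both ratios then tend to 1 as $\delta\to0$.

Different colors use disjoint coordinates. Let $A$ be $D$ plus the sum of these at most $6W$ perturbations. Then $A$ has eigenvalues $x_1,\dots,x_N$, and $|\mathbf u_{\pi(j)}^T\mathbf w_j|\to1$ for every $j$. □

The proof used the following classical lemma (see [11]), in which the numbers need not be sorted.

**Lemma 6.2.** *Suppose the sets $\{\alpha_1,\dots,\alpha_m\}$ and $\{\beta_1,\dots,\beta_m\}$ strictly interlace. Then $\operatorname{diag}(\alpha)$ has a symmetric rank-one perturbation with eigenvalues $\beta_1,\dots,\beta_m$, whose unit eigenvector for $\beta_j$ has squared $j$-th coordinate*
$$
\prod_{i\ne j}\frac{\alpha_j-\beta_i}{\beta_j-\beta_i}\cdot\frac{\beta_j-\alpha_i}{\alpha_j-\alpha_i}.
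$$

*Proof.* Let $P(x)=\prod_i(x-\beta_i)$ and $Q(x)=\prod_i(x-\alpha_i)$. By interlacing, the numbers $-P(\alpha_i)/Q'(\alpha_i)$ have a common sign $\tau$. Write them as $\tau v_i^2$. Then $P/Q=1-\tau\sum_iv_i^2/(x-\alpha_i)$, so $P$ is the characteristic polynomial of $\operatorname{diag}(\alpha)+\tau\mathbf v\mathbf v^T$. The vector $(v_i/(\beta_j-\alpha_i))_i$ is an eigenvector for $\beta_j$, with squared norm $\tau P'(\beta_j)/Q(\beta_j)$. Dividing $v_j^2/(\beta_j-\alpha_j)^2$ by this squared norm gives the formula. □

### 6.4 Proof of Theorem 4.1

A *well* is a finite connected graph whose eigenvalues, except the largest, lie in $[-4.5,4.5]$. A *chain* consists of a path, called the spine, and finitely many wells. The spine is $\mathbb Z$ or an interval of $\mathbb Z$ containing 0 and 1. One vertex of each well, its *port*, is joined to a positive spine vertex by a link of weight in $(0,1]$, and different wells use different spine vertices.

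Let $A$ be the adjacency operator of a chain, acting on square-summable vectors, and let $D$ be obtained by deleting the edge $\{0,1\}$. The proof uses Lemmas 6.3–6.5, which follow it.

*Proof.* **Reduction to a matching:** Read $f$ as the height of a stack. At time $t$, push $t$ if $f(t)>f(t-1)$, and pop if $f(t)<f(t-1)$. Let $\sigma$ be the involution that exchanges each push time with its pop time and fixes all other times. The items present at time $k$ that are still present at time $\ell$ number
$$
\#\{i\le k:\sigma(i)>\ell\}=\min_{k\le t\le\ell}f(t).
$$
It therefore suffices to make $|\mathbf u_i^T\mathbf w_{\sigma(i)}|$ arbitrarily close to 1 for all $i\le N$. The pairs $\{2i-1,2\sigma(i)\}$ form a noncrossing perfect matching of $\{1,\dots,2N\}$.

Fix $\varepsilon'>0$. We prove by induction on $m$ that, for every noncrossing perfect matching of $\{1,\dots,2m\}$, some unweighted chain with spine $\mathbb Z$, $m$ wells and maximum degree at most 6 satisfies:

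1. $6>\lambda_1>\mu_1>\dots>\lambda_m>\mu_m>5.5$;
2. $\mathbf w_j(1)\ne0$ for all $j\le m$;
3. $|\mathbf u_i^T\mathbf w_j|>1-\varepsilon'$ whenever $2i-1$ is matched with $2j$.

For $m=0$, take the spine alone.

**Inserting a well:** A nonempty noncrossing perfect matching contains a pair $\{b,b+1\}$. Remove this pair, relabel the remaining points, and take a chain for the smaller matching. Its $2m-2$ eigenvalues in condition 1 divide $(5.5,6)$ into $2m-1$ open intervals. Choose $E$ in the $b$-th interval from the top, different from the largest eigenvalue of every existing well.

Take the wells $H_\nu$ of Lemma 6.3 for this $E$. For large $\nu$, join $H_\nu$ to spine vertex $\nu$ through a port of degree at most 5. Extend the old eigenvectors of $A$ and $D$ by zero. Their residuals in the new chain are their values at vertex $\nu$, which tend to zero. The Perron vector $\psi_\nu$ of $H_\nu$, extended by zero, satisfies $\|(A-E)\psi_\nu\|\to0$ and $\|(D-E)\psi_\nu\|\to0$.

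By Lemma 6.4, the old eigenpairs change by $o(1)$. Each of $A$ and $D$ also gains one eigenvalue $E+o(1)$, with eigenvector $\psi_\nu+o(1)$. For large $\nu$, the two new eigenvalues occupy positions $b$ and $b+1$ of the merged decreasing list, and conditions 2 and 3 persist for the old eigenvectors.

We check condition 2 for the new eigenpair $(\mu,\mathbf w)$ of $D$. For large $\nu$, $\mu$ is not an eigenvalue of any old well. Since $\mu>2$, $\mathbf w$ vanishes on the nonpositive part of the spine. Suppose $\mathbf w(1)=0$.

If $\mathbf w$ vanishes at a spine vertex carrying an old well $H$, then $(\mu-A_H)\mathbf w|_H=0$, so $\mathbf w$ vanishes on $H$. The eigenvalue equations at $1,\dots,\nu-1$ now give in turn $\mathbf w(2)=\dots=\mathbf w(\nu)=0$. Since $\mu>2$, $\mathbf w$ vanishes on the spine beyond $\nu$. The equation at $\nu$ then shows that it vanishes at the new port. Finally, $(\mu-A_{H_\nu})\mathbf w|_{H_\nu}=0$ with $\mu>4.5$, so $\mathbf w|_{H_\nu}$ is a multiple of the positive vector $\psi_\nu$, and must be zero. Thus $\mathbf w=0$, a contradiction.

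Lemma 6.5 now gives the interlacing in condition 1. Condition 3 holds for the pair $\{b,b+1\}$ because both new eigenvectors are $\psi_\nu+o(1)$. This completes the induction.

**Making the graph finite:** Take the chain for $m=N$. Truncate its spine far to the right, and truncate it on the left so that both sides of the edge $\{0,1\}$ have equally many vertices. As the right end tends to infinity, so does the left. The restricted eigenvectors have norms tending to 1 and residuals tending to 0, so Lemma 6.4 preserves conditions 1 and 3. All other eigenvalues have magnitude at most $5.5$, so these are the $N$ dominant eigenpairs of $A$ and $D$.

**The weighted graph:** Use the spine $\{-4N+1,\dots,N\}$ throughout. At step $m$, let the new well be a triangle with edge weights $E/2$, whose eigenvalues are $E,-E/2,-E/2$. Join it to spine vertex $m$ by a link of weight $1/\nu$. All residuals above are then $O(1/\nu)$, and the same induction applies with attachment vertex $m$ in place of $\nu$. Each cluster ends with $4N$ vertices, and all degrees are at most 3. □

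The lemmas used in this proof are the following.

**Lemma 6.3.** *For every $E\in(5.5,6)$ there are unweighted wells $H_\nu$ of maximum degree at most 6, each with a vertex of degree at most 5, whose largest eigenvalues tend to $E$ and whose unit Perron vectors satisfy $\|\psi_\nu\|_\infty\to0$.*

*Proof.* Friedman's theorem [8] states that, for fixed $d\ge3$, all eigenvalues but the largest of a random $d$-regular graph have magnitude at most $2\sqrt{d-1}+o(1)$, with probability tending to one. Since $2\sqrt5<4.5$, for large $\nu$ there is a 6-regular well $G$ on $\nu$ vertices. By Cauchy interlacing, every induced subgraph $H$ has all eigenvalues but the largest in $[-4.5,4.5]$.

Suppose the largest eigenvalue $\rho$ of $H$ is at least 5, and let $\psi\ge0$ be a corresponding unit eigenvector. For every vertex $v$ and every $q$,
$$
\rho^q\psi(v)=\psi^TA_H^q\mathbf e_v\le\|A_G^q\mathbf e_v\|\le6^q/\sqrt\nu+4.5^q .
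$$
Hence $\|\psi\|_\infty\le\delta_\nu:=\inf_q(1.2^q/\sqrt\nu+0.9^q)$, and $\delta_\nu\to0$. The test vector $\psi-\psi(v)\mathbf e_v$ shows that deleting $v$ lowers $\rho$ by at most $2\rho\psi(v)^2\le12\delta_\nu^2$.

Delete the vertices of $G$ one at a time, and stop at the last graph with $\rho\ge E$. Then $\rho<E+12\delta_\nu^2$. Let $H_\nu$ be its component with eigenvalue $\rho$. For large $\nu$ we have $\rho<6$, so $H_\nu$ is not 6-regular. □

**Lemma 6.4.** *Let $T_\nu$ be the operator $A$ or $D$ of a chain with $m$ wells, for $\nu=1,2,\dots$. Its spectrum outside $[-5.5,5.5]$ consists of at most $m$ eigenvalues, counted with multiplicity, all greater than $5.5$. Suppose that $E_1,\dots,E_m>5.5$ are distinct and that $\|(T_\nu-E_j)\mathbf x_{\nu,j}\|\to0$ for unit vectors $\mathbf x_{\nu,j}$. Then for large $\nu$ there are exactly $m$ such eigenvalues. They are $E_j+o(1)$, with unit eigenvectors $\mathbf x_{\nu,j}+o(1)$.*

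*Proof.* Subtract from each well the rank-one term belonging to its largest eigenvalue. The spine and the remainders of the wells form a block diagonal operator of norm at most $4.5$. The links form a matching and have norm at most 1. So $T_\nu$ is a positive semidefinite operator of rank at most $m$ plus an operator of norm at most $5.5$. The first claim follows from the min-max principle.

Each $E_j$ is within $o(1)$ of the spectrum, which accounts for all $m$ eigenvalues. Each of them is therefore simple and stays a fixed distance from the rest of the spectrum. By the spectral theorem, the component of $\mathbf x_{\nu,j}$ orthogonal to the corresponding eigenvector tends to zero. □

**Lemma 6.5.** *In a chain with $m$ wells, suppose $D$ has eigenvalues $\mu_1>\dots>\mu_m>5.5$ with $\mathbf w_j(1)\ne0$ for all $j$. Then $\lambda_1>\mu_1>\dots>\lambda_m>\mu_m$.*

*Proof.* For $v=0,1$, let $g_v(x)=\mathbf e_v^T(x-D)^{-1}\mathbf e_v$. The function $g_0$ depends only on the nonpositive part of the spine, so it is positive and continuous for $x>2$. The function $g_1$ tends to $+\infty$ just above each $\mu_j$ and to $-\infty$ just below it. Both tend to 0 as $x\to\infty$. Hence $g_0g_1=1$ has a solution in each of the intervals $(\mu_1,\infty),(\mu_2,\mu_1),\dots,(\mu_m,\mu_{m-1})$.

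At a solution $x$, let $\mathbf y=(x-D)^{-1}(\mathbf e_1+g_1(x)\mathbf e_0)$. Then $\mathbf y(0)=1$ and $\mathbf y(1)=g_1(x)$, so $\Delta\mathbf y=(x-D)\mathbf y$. Thus $x$ is an eigenvalue of $A$. By Lemma 6.4, $A$ has no further eigenvalues outside $[-5.5,5.5]$. □

### 6.5 Proof of Theorem 4.2

*Proof.* Put $\theta_\alpha=\alpha\pi/(2m+1)$ for $1\le\alpha\le m$, and $\varphi_\beta=\beta\pi/(m+1)$ for $1\le\beta\le m/2$. The eigenvalues of $A$ with magnitude $2\cos\theta_\alpha$ have indices in $(2s(\alpha-1),2s\alpha]$. Those of $D$ with magnitude $2\cos\varphi_\beta$ have indices in $(4s(\beta-1),4s\beta]$. In particular, each magnitude of $D$ occurs $4s\le12r$ times. Let $S(\alpha,\beta)$ be the sum of $M_{ij}$ over these two index ranges. It does not depend on the choice of eigenbases.

On one path, consider the unit eigenvectors of $A$ and $D$ given by
$$
\mathbf u(v)=\sqrt{\tfrac{2}{2m+1}}\,\sin v\theta_\alpha\quad(1\le v\le2m),\qquad
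\mathbf w(v)=\sqrt{\tfrac{2}{m+1}}\,\sin v\varphi_\beta\quad(1\le v\le m),
$$
and zero elsewhere. They satisfy
$$
(2\cos\theta_\alpha-2\cos\varphi_\beta)\,\mathbf u^T\mathbf w=\mathbf u^T\Delta\mathbf w=\mathbf u(m+1)\,\mathbf w(m).
$$
Note that $(m+1)\theta_\alpha=\alpha\pi/2+\theta_\alpha/2$ and $m\varphi_\beta=\beta\pi-\varphi_\beta$. If $\theta_\alpha,\varphi_\beta\in[\pi/8,\pi/2]$, the right side therefore has magnitude at least $c_1/m$, for an absolute constant $c_1>0$. Also,
$$
|2\cos\theta_\alpha-2\cos\varphi_\beta|\le2|\theta_\alpha-\varphi_\beta|\le\pi(|2\beta-\alpha|+1)/m .
$$
Summing over the $s$ paths, with $c_2=c_1^2/\pi^2$,
$$
S(\alpha,\beta)\ge\frac{c_2\,s}{(|2\beta-\alpha|+1)^2}. \tag{4}
$$

Fix $t\in[k,k+p]$, and put $b=\lfloor t/(4s)\rfloor$ and $J=\lfloor p/(12s)\rfloor\ge1$. For integers $1\le x,y\le J$, take $\alpha=2b-x$ and $\beta=b+1+y$. As $m\to\infty$, all the corresponding angles tend to $\pi/4$, so (4) applies for large $m$.

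Every pair $(i,j)$ in the block $(\alpha,\beta)$ satisfies $i\le t<j$ and $j-i<s(6+2x+4y)\le p$. Such a pair is counted in $h(t)$. It is not counted in $L(k,k+p)$, whose pairs all have $j-i>p$ and are all counted in $h(t)$. Keeping only the blocks with $x\le y$,
$$
h(t)-L(k,k+p)\ \ge\ \sum_{1\le x\le y\le J}\frac{c_2\,s}{(x+2y+3)^2}\ \ge\ \frac{c_2\,s}{36}\sum_{y=1}^J\frac1y\ \ge\ c\,r\log_2\Big(1+\frac pr\Big).
$$
□
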